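# The complexity of global optimal control for analytic systems with few inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** Worst-case bounds for the global solution of optimal control problems are typically exponential in the number of states or in a power of $1/\epsilon$, where $\epsilon$ is the tolerance. This article determines the cost for a fixed number $d$ of bounded controls and an arbitrary number of states. The horizon is fixed, the dynamics are analytic with fixed bounds, there are no path constraints, and the objective is a function of the terminal state and finitely many integrals. For control-affine dynamics, integrands at most quadratic in the controls and an objective with Lipschitz gradient, an $\epsilon$-optimal control and a valid lower bound are computed with

$$\exp\exp\Big((1+o(1))\sqrt{\ln(d+1)\,\ln(1/\epsilon)}\Big)$$

simulations and bit operations. No regularity of optimal controls is assumed. For Lipschitz objectives, the inner exponent is multiplied by $\sqrt2$. For general analytic dependence on the controls, $\ln(d+1)$ is replaced by $\frac d2\ln\ln(1/\epsilon)$. Under the exponential time hypothesis, and for sufficiently large fixed bounds on the data, none of these four inner exponents can be reduced by a constant factor. In the smooth case, this holds even for dynamics linear in the state, polynomial integrands and a quadratic objective.

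**Keywords** Global optimization · Optimal control · Iterated integrals · Computational complexity

**Mathematics Subject Classification (2020)** 49M25 · 90C26 · 68Q17

## 1 Introduction

Deterministic global optimization of a dynamic system requires rigorous information about all of its trajectories. Scott, Stuber and Barton [14] obtain such information from generalized McCormick relaxations, which enclose the solution of an ordinary differential equation (ODE) between convex and concave functions of finitely many parameters. Their principal application is optimal control. The states are kept out of the search space, and branch-and-bound terminates finitely for each parameterization of the controls. This leaves open what it costs to solve the control problem itself, over all measurable controls, when the number of states is unrestricted.

Dynamic programming on a grid has a cost exponential in the number of states. Refining a piecewise constant parameterization avoids this, but gives a number of candidates exponential in a power of $1/\epsilon$. Houska and Chachuat [7,8] branch on the coefficients of an orthogonal expansion and bound the neglected tail. Under regularity conditions on the objective and the feasible set, they obtain run-time bounds independent of the number of optimization variables. For arbitrary bounded controls, however, state relaxations with gap $\epsilon$ on convex cells can require $\exp(c\,\epsilon^{-1/2})$ cells, even for one state and one integral (Sect. 4.3).

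This article shows that much less work is needed for analytic systems with a fixed number $d$ of controls. Let $L=\ln(1/\epsilon)$. Let $E=\sqrt{2L\ln(d+1)}$ for control-affine dynamics with integrands at most quadratic in the controls, and let $E=\sqrt{dL\ln L}$ for general analytic data. Let $p=1$ for a Lipschitz objective and $p=2$ for an objective with Lipschitz gradient. Under the uniform bounds stated in Sect. 2, the problem can be solved with

$$\exp\exp\big((1+o(1))\,E/\sqrt p\,\big) \tag{1}$$

simulations and bit operations (Theorem 3). This grows more slowly than $\exp(\epsilon^{-c})$ for every $c>0$. Under the exponential time hypothesis, the leading constant in (1) is optimal (Theorem 4). Thus the familiar advantage of second-order over first-order bounding [1] has an exact counterpart here: it gains a factor $\sqrt2$ in the inner exponent, and further smoothness gains nothing.

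The first step is to partition the controls according to their iterated integrals (Sect. 3). The underlying expansion is due to Chen [2] and Fliess [4], and high-order schemes for control systems were derived from it in [5]. Balancing a uniform mesh against a uniform order in this expansion already describes the effect of an affine control by $\exp(O(\sqrt L))$ numbers; see also [3] on concise representations of paths. The optimal constant is obtained here by lowering the order as the mesh is refined, in the spirit of sparse grids [15].

The algorithms in Sect. 4 repeatedly concatenate and prune lists of controls. Pruning of this general kind is familiar from approximation schemes [9], cubature [11] and max-plus methods [12]. The new point is a pruning rule whose error is a product of two approximation errors, independently of the state dimension. In Sect. 5, a single trajectory is used to address many independent binary choices, and a quadratic objective is constructed that couples these choices at exactly the accuracy allowed by the algorithm. To the best of our knowledge, neither the bound (1) nor the matching hardness result has appeared before.

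## 2 Preliminaries

Fix an integer $d\ge1$ and a constant $B\ge1$. The letter $C$ denotes constants depending only on $d$ and $B$. Unless stated otherwise, asymptotic notation refers to $\epsilon\to0$ with $d$ and $B$ fixed.

A *control* is a measurable function with values in $U=[-1,1]^d$. Consider the problem

$$\inf_u\ J(u)\equiv\phi(x(1),z(1)),\qquad \dot x=f(x,u),\quad \dot z=g(x,u),\quad x(0)=x_0,\quad z(0)=0, \tag{2}$$

where $x\in\mathbb R^{n_x}$ and $z\in\mathbb R^{n_z}$. Time may be included among the states. Write $y=(x,z)$ and $F=(f,g)$.

The spaces $\mathbb C^{n_x}$ and $\mathbb C^{n_z}$ carry arbitrary norms, $\|y\|=\max(\|x\|,\|z\|)$, and $\mathbb C^d$ carries the maximum norm. For any set $S$, let $S_\rho$ be the set of complex points at distance less than $\rho$ from $S$.

**Assumption 1** The solution $y(t,u)$ exists on $[0,1]$ for every control. With $K$ the set of all values $x(t,u)$, the function $F$ is holomorphic on $K_1\times U_{1/B}$ and satisfies $\|F\|\le B$ there.

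Let $R(t)$ be the set of all values $y(t,u)$ at time $t$.

**Assumption 2** (Order $p\in\{1,2\}$) On the real points of $R(1)_1$, the function $\phi$ is Lipschitz with constant $B$. If $p=2$, it is also differentiable there, and its derivative is Lipschitz with constant $B$.

**Definition 1** (Problem classes) The *general class* consists of all problems (2) satisfying Assumptions 1 and 2. The *affine class* consists of those for which $f$ is affine in $u$ and $g$ is a polynomial of degree at most two in $u$. With $L=\ln(1/\epsilon)$, set

$$E=\sqrt{2L\ln(d+1)}\quad\text{(affine class)},\qquad E=\sqrt{dL\ln L}\quad\text{(general class)}.$$

**Definition 2** An *$\epsilon$-solution* of (2) is a control $u$ and a number $J^L$ such that $J^L\le\inf J\le J(u)\le J^L+\epsilon$.

The following three lemmas are standard. The first allows both classes to be treated together.

**Lemma 1** *There are an integer $\beta\ge1$ and polynomials $\theta_i$ with rational coefficients, depending only on $d$, $B$ and the class, such that*

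$$F(x,u)=\sum_i\theta_i(u)F_i(x)\ \text{ on }K_1\times U,\qquad \sum_i\sup_{K_1}\|F_i\|\le\beta .$$

*The functions $F_i=(f_i,g_i)$ are holomorphic. On $U$, the $\theta_i$ are bounded by one and Lipschitz with constant $C$.*

*Proof* In the affine class, take the monomials of degree at most two. Their coefficients are fixed linear combinations of values $F(x,u)$ with $u\in\{-1,0,1\}^d$.

In the general class, choose a rational $r\in(0,1)$ such that the closed ellipse with foci $\pm1$ and sum of semiaxes $r^{-2}$ lies in $[-1,1]_{1/B}$. Bernstein's estimate [16, Theorem 8.1], applied in each variable, bounds the coefficient of the tensor Chebyshev polynomial $T_\alpha$ by $2^dBr^{2|\alpha|}$. Take $\theta_\alpha=r^{|\alpha|}T_\alpha$. Its Lipschitz constant is at most $r^{|\alpha|}|\alpha|^2\le C$. □

**Lemma 2** *If $H$ is holomorphic and $\|H\|\le M$ on $S_\rho$, then $H$ is Lipschitz on $S$ with constant $2M/\rho$.*

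*Proof* For two points at distance less than $\rho$, apply the Schwarz lemma on the complex line through them. For any other pair, use the bound $2M$. □

In particular, $F(\cdot,u)$ is Lipschitz on $K_{1/2}$ with constant $4\beta$. Set $\Lambda=e^{4\beta}$ and $\rho=1/(2\Lambda)$. By Gronwall's inequality, any complex solution starting in $R(t_0)_\rho$ at time $t_0$ exists until time one, and its $x$ component remains in $K_{1/2}$. The flow map $\Psi_u^{t_0,t_1}$ from time $t_0$ to time $t_1$ is therefore holomorphic on $R(t_0)_\rho$. On any time interval where two such solutions use the same control, their distance grows by a factor of at most $\Lambda$.

**Definition 3** Let $P=\lceil4L\rceil$. A *grid control* is constant on each of the $2^P$ equal *cells* of $[0,1]$ and has values in $U\cap2^{-P}\mathbb Z^d$.

**Lemma 3** *For every control $u$, there is a grid control $v$ with $\|y(1,u)-y(1,v)\|\le C2^{-P/2}=o(\epsilon)$.*

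*Proof* Let $b_i=\sup_{K_1}\|F_i\|$. The function $t\mapsto F_i(x(t,u))$ is Lipschitz with constant $2\beta b_i$. Integration by parts and Gronwall's inequality give, as in [13],

$$\|y(1,u)-y(1,v)\|\le\Lambda(1+2\beta)\sum_ib_i\max_t\Big|\int_0^t\big(\theta_i(u)-\theta_i(v)\big)\,ds\Big|. \tag{3}$$

On each cell, independently, let $v$ be the value of $u$ at a uniformly random time in that cell, rounded to the grid. Before rounding, each integral in (3), evaluated at the cell endpoints, is a martingale with $2^P$ increments bounded by $2^{1-P}$. By Doob's inequality, its expected maximum modulus is at most $4\cdot2^{-P/2}$. Rounding and incomplete cells add at most $C2^{-P}$. Taking expectations in (3) proves the result. □

## 3 Multiscale codes of controls

In this section, each control is assigned a finite code that determines its effect on every system in the class to high accuracy.

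**Definition 4** (Iterated averages) A *word* is a nonempty sequence $w=i_1\cdots i_k$ of indices from Lemma 1. In the affine class, only the last index may belong to a quadratic monomial. For an interval $I$, define

$$s_w(u,I)=\mathbb E\prod_{j=1}^k\theta_{i_j}(u(t_j)),$$

where $t_1\le\dots\le t_k$ are $k$ independent uniform points of $I$, sorted.

Clearly $|s_w|\le1$, and every contiguous part of a word is a word. In the general class, $|s_w|\le r^{V(w)}$, where $V(w)$ is the sum of the degrees $|\alpha|$ of the indices in $w$. Given $\eta>0$, call such a word *negligible* if $2r^{V(w)}\le\eta$. In the affine class, no word is negligible.

**Definition 5** (Records and codes) Fix an integer $q\ge2$ and a number $\eta>0$. The *record of depth* $0$ is empty. For $D\ge1$, the record of depth $D$ of $u$ on $I$ consists of

1. the integers $\lfloor s_w(u,I)/\eta\rfloor$ for all nonnegligible words of length at most $D$, and
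2. the records of depth $D-1$, with the same $\eta$, on the $q$ equal subintervals of $I$.

Set

$$\eta_D=2\,(D+1)!\;q^{-D(D-1)/2}.$$

The *code* of $u$ on $I$ is the list of its records of depth $D$, with $\eta=\eta_D$, on the $12\beta$ equal subintervals of $I$.

A record contains only short words, but it determines the averages of long words approximately as well.

**Lemma 4** *If $u$ and $v$ have the same record of depth $D$ on $I$, then every word $w$ of length $k$ satisfies*

$$|s_w(u,I)-s_w(v,I)|\le\eta k+\eta_D\binom{k}{D+1}.$$

*Proof* For $D=0$, the right-hand side is at least two. Let $D\ge1$ and suppose that the result holds for $D-1$. If $k\le D$, the difference is at most $\eta$ by definition.

Let $k>D$, and change $u$ into $v$ on one of the $q$ subintervals at a time. Conditional on the number of sample points in each subinterval, the expectation defining $s_w$ is a product of iterated averages of contiguous parts of $w$. One change affects one factor, and the other factors are bounded by one. Let $X$ be the number of points in the changed subinterval, which is binomial with parameters $k$ and $1/q$. By the inductive hypothesis, the change in $s_w$ is at most

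$$\mathbb E\Big[\eta X+\eta_{D-1}\binom XD\Big]=\frac{\eta k}q+\eta_{D-1}\,q^{-D}\binom kD .$$

Sum over the $q$ changes. The result follows from $\binom kD\le(D+1)\binom k{D+1}$ and $\eta_D=(D+1)q^{1-D}\eta_{D-1}$. □

**Definition 6** A *replacement* on $I$ is a change of a control on $I$ alone that preserves its code on $I$. Its *length* is $|I|$. Set $\delta=6e\beta\Lambda\eta_D$.

**Theorem 1** *If $v$ is obtained from $u$ by a replacement on $I\subset[t_0,t_1]$, then*

$$\|\Psi_u^{t_0,t_1}-\Psi_v^{t_0,t_1}\|\le\delta|I|\quad\text{on }R(t_0)_\rho .$$

*Proof* Write $\mathcal D_iH=H'f_i$, and for $w=i_1\cdots i_k$ let $c_w=\mathcal D_{i_1}\cdots\mathcal D_{i_{k-1}}F_{i_k}$. In the affine class, $\mathcal D_i=0$ for quadratic monomials, so the sequences excluded in Definition 4 contribute nothing. Apply Cauchy's estimate $k-1$ times, shrinking the neighborhood of $K$ by $1/(2k)$ each time. This gives

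$$\frac1{k!}\sum_{|w|=k}\sup_{K_{1/2}}\|c_w\|\le\frac{\beta^k(2k)^{k-1}}{k!}\le\frac{(2e\beta)^k}{2k}. \tag{4}$$

Let $I'=[t,t+h]$ be one of the $12\beta$ equal subintervals of $I$, so that $2e\beta h\le1/2$. Repeated use of the fundamental theorem of calculus gives the Chen–Fliess series

$$y(t+h)-y(t)=\sum_{k\ge1}\frac{h^k}{k!}\sum_{|w|=k}s_w(u,I')\,c_w(x(t)).$$

The remainders tend to zero by (4), because the solution stays in $K_{1/2}$.

By Lemma 4, changing $u$ into $v$ on $I'$ changes $y(t+h)$ by at most

$$\frac{\eta_D}2\sum_{k\ge1}(2e\beta h)^k\Big(1+\binom k{D+1}\Big)\le2e\beta h\,\eta_D\sum_{k\ge1}2^{-k}\Big(1+\binom k{D+1}\Big)=6e\beta h\,\eta_D .$$

The change at time $t_1$ is at most $\Lambda$ times this amount. Changing the subintervals one at a time completes the proof. □

The parameters are now fixed as follows. Let $q=d+1$ in the affine class, and let $q=\lceil\sqrt L\,\rceil^d$ in the general class. Let $D$ be the least integer for which

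$$\delta\le\epsilon^{1/p}/L^2. \tag{5}$$

Let $Q$ be the larger of the number of possible codes and the number of values of a grid control.

**Lemma 5** $\ln\ln Q\le(1+o(1))E/\sqrt p$.

*Proof* Since $\ln q=o(L)$, the choice of $D$ gives $D\to\infty$, $D^2\ln q=(2+o(1))L/p$ and $\ln(1/\eta_D)=O(L)$. Hence $D\ln q=(1+o(1))E/\sqrt p$.

The number of nonnegligible words of length at most $k$ is at most $Zq^k$, for some $Z$ with $\ln Z=o(E)$. In the affine class, this holds with $Z=C$. In the general class, nonnegligible words satisfy $V(w)\le V_0=O(L)$. With $\nu=\lceil\sqrt L\,\rceil$, the number of those of length $k$ is at most

$$\sum_{|w|=k}(1-1/\nu)^{V(w)-V_0}=(1-1/\nu)^{-V_0}\nu^{dk}=e^{O(\sqrt L)}q^k .$$

Level $j$ of a record contains $q^j$ intervals and words of length at most $D-j$. A code therefore has at most $12\beta DZq^D$ entries, each with at most $2/\eta_D+2$ possible values. The number of grid values is $e^{O(L)}$. It follows that $\ln\ln Q\le D\ln q+\ln Z+O(\ln L)$. □

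## 4 Global optimization algorithms

Not every list of integers is the code of a control, so the codes cannot simply be enumerated and inverted. Instead, representatives are constructed recursively. A *dyadic interval* is one obtained from $[0,1]$ by at most $P$ bisections. The iterated averages of a grid control over an interval with rational endpoints are rational numbers, obtained by integrating piecewise polynomials. The code of a grid control on a dyadic interval can therefore be computed exactly in $e^{O(L)}$ bit operations.

### 4.1 A universal list of controls

**Definition 7** ($\mathcal L(I)$) If $I$ is a cell, let $\mathcal L(I)$ contain all grid controls on $I$. For any other dyadic interval, with halves $I_1$ and $I_2$, form all concatenations of a member of $\mathcal L(I_1)$ with a member of $\mathcal L(I_2)$. Let $\mathcal L(I)$ contain one of these for each code that occurs.

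**Lemma 6** *Every grid control on a dyadic interval $I$ can be turned into a member of $\mathcal L(I)$ by replacements of total length at most $P|I|$.*

*Proof* Treat the two halves recursively, and then make one replacement on $I$. Each of the at most $P$ levels contributes length $|I|$. □

**Theorem 2** *Let $p=1$. The list $\mathcal L([0,1])$ depends only on $d$, $B$, $\epsilon$ and the class. It has at most $Q$ members and is computed in $Q^{O(1)}$ bit operations. For every system in the class and every control $u$, it contains a control $v$ with $\|y(1,u)-y(1,v)\|=o(\epsilon)$, uniformly over the class.*

*Proof* Each of the fewer than $2^P\le Q$ merging steps examines at most $Q^2$ candidates. By Lemmas 3 and 6 and Theorem 1, the error is at most $C2^{-P/2}+P\delta$, which is $o(\epsilon)$ by (5). □

*Remark 1* Theorem 2 gives a rigorous enclosure of the whole reachable set. It therefore also treats Lipschitz constraints on the terminal state and the integrals, provided that they may be violated by $\epsilon$.

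### 4.2 Second-order pruning

For $p=2$, the codes have accuracy only about $\sqrt\epsilon$, so an arbitrary representative of each code is not good enough. However, the best representative depends only weakly on the control used at other times. Write $u\oplus v$ for the control equal to $v$ on $I$ and to $u$ elsewhere.

**Lemma 7** *Let $p=2$ and $\delta<1$. Suppose that $v$ and $v'$ have the same code on $I=[t_0,t_1]$, and that $u'$ is obtained from $u$ by replacements outside $I$ of total length at most $P$. Then*

$$\big|J(u\oplus v)-J(u\oplus v')-J(u'\oplus v)+J(u'\oplus v')\big|\le CP\delta^2|I| .$$

*Proof* Let $\xi$ and $\xi'$ be the states at $t_0$ under $u$ and $u'$. Let $S$ and $S'$ be the flow maps of these controls on $[t_1,1]$, and let $V$ and $V'$ be the flow maps of $v$ and $v'$ on $I$. Products such as $S'V$ denote flow maps on $[t_0,1]$. Theorem 1 gives

$$\|\xi-\xi'\|\le P\delta,\qquad\|S-S'\|\le P\delta\ \text{ on }R(t_1)_\rho,$$

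and shows that $V-V'$, $SV-SV'$ and $S'V-S'V'$ are bounded by $\delta|I|$ on $R(t_0)_\rho$.

Put $Y=SV\xi-SV'\xi$ and $Y'=S'V\xi'-S'V'\xi'$. Then

$$Y-Y'=\big[(S-S')(V\xi)-(S-S')(V'\xi)\big]+\big[(S'V-S'V')(\xi)-(S'V-S'V')(\xi')\big].$$

By Lemma 2, each bracket has norm at most $2P\delta^2|I|/\rho$.

For $s\in[0,1]$, let $y_s=SV'\xi+sY$ and $y'_s=S'V'\xi'+sY'$. These real segments have endpoints in $R(1)$ and length less than one, so they lie in $R(1)_1$. By Theorem 1, corresponding endpoints are at distance at most $P\delta$, and hence $\|y_s-y_s'\|\le P\delta$. The quantity to be bounded is

$$\Big|\int_0^1\big(\phi'(y_s)Y-\phi'(y'_s)Y'\big)\,ds\Big|\le B\|Y-Y'\|+BP\delta\|Y'\|\le CP\delta^2|I| .\qquad\square$$

The complement of a dyadic interval $I$ is the union of at most $P$ dyadic intervals, namely the siblings of $I$ and of its ancestors. A *context* for $I$ is a choice of one member of $\mathcal L(I')$ on each of these intervals $I'$. There are at most $Q^P$ contexts, and $[0,1]$ has a single, empty context. A *simulation* returns the value of $J$ at a grid control with absolute error at most $\epsilon'=2^{-P}\epsilon/L$.

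**Definition 8** ($\mathcal M(I)$) If $I$ is a cell, let $\mathcal M(I)=\mathcal L(I)$. For any other dyadic interval, with halves $I_1$ and $I_2$, define $\mathcal M(I)$ by the following procedure:

1. Form all concatenations $v$ of a member of $\mathcal M(I_1)$ with a member of $\mathcal M(I_2)$, and compute their codes on $I$.
2. Simulate $u'\oplus v$ for every such $v$ and every context $u'$.
3. For each context and each code that occurs, retain one $v$ with that code whose simulated value is least.

**Theorem 3** *For either class and $p\in\{1,2\}$, a deterministic algorithm computes an $\epsilon$-solution of (2) with at most*

$$\exp\exp\big((1+o(1))E/\sqrt p\,\big)$$

*simulations and other bit operations. The bound does not depend on $n_x$ or $n_z$.*

*Proof* It suffices to treat $\epsilon$ below a threshold depending on $d$ and $B$. Simulate every member of $\mathcal L([0,1])$ if $p=1$, and of $\mathcal M([0,1])$ if $p=2$. Return a member with least simulated value, and let $J^L$ be that value minus $\epsilon/2$. This is an $\epsilon$-solution provided that the list contains a control with objective value $\inf J+o(\epsilon)$. For $p=1$, this follows from Theorem 2.

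Let $p=2$. By Lemma 3, some grid control has objective value $\inf J+o(\epsilon)$. Modify it on the dyadic intervals other than cells, in order of increasing length, so that its restriction to $I$ lies in $\mathcal M(I)$ once $I$ has been treated.

When $I$ is reached, the current control is $u\oplus v$, where $v$ is one of the concatenations in Step 1. By Lemma 6, replacements of total length at most $P$ turn $u$ into a context $u'$. Let $v'$ be the member retained in Step 3 for this context and the code of $v$. Then $J(u'\oplus v')\le J(u'\oplus v)+2\epsilon'$, and Lemma 7 gives

$$J(u\oplus v')\le J(u\oplus v)+2\epsilon'+CP\delta^2|I| .$$

Continue with $u\oplus v'$. The context $u'$ serves only for comparison, and the control outside $I$ is left unchanged. The total increase over all intervals is at most $2^{P+1}\epsilon'+CP^2\delta^2$, which is $o(\epsilon)$ by (5). The final control belongs to $\mathcal M([0,1])$.

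Every list $\mathcal M(I)$ has at most $Q^{P+1}$ members, so the total work is $Q^{O(P)}$. Since $\ln P=o(E)$, Lemma 5 completes the proof. □

**Definition 9** A problem is *explicit* if the norms on the $x$ and $z$ spaces are Euclidean, $x_0$ is rational, $f$ and $g$ are polynomials, and $\phi$ is a polynomial or a formula built from affine functions, sums, minima and maxima. All coefficients are rational, and polynomials are listed by monomials with exponents in unary.

For an explicit problem of input length $S$, Euler's method with rounding performs a simulation in $(S/\epsilon)^{O(1)}$ bit operations, by Assumptions 1 and 2. The total running time is then $S^{O(1)}$ times the bound (1).

### 4.3 Example problem

Consider $\dot x=u$, $\dot z=x^2$ with $x(0)=0$, and write $Z(u)=z(1,u)$. Suppose that the controls are covered by convex sets, on each of which $Z$ has a convex and a concave relaxation that differ by at most $\epsilon$. If $u$ and $v$ lie in the same set, evaluating both relaxations at the midpoint gives

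$$\frac14\int_0^1\big(x(t,u)-x(t,v)\big)^2dt=\frac{Z(u)+Z(v)}2-Z\Big(\frac{u+v}2\Big)\le\epsilon .$$

Divide $[0,1]$ into $n$ equal intervals, and on each let $x$ be a positive or negative tent with slopes $\pm1$. If two sign patterns differ in at least $n/4$ places, the left-hand side is at least $1/(48n^2)$. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of all patterns differ from a given one in fewer places. Thus at least $e^{n/8}$ sets are needed whenever $\epsilon<1/(48n^2)$.

Uniformly accurate relaxations on convex sets therefore need $\exp(c\,\epsilon^{-1/2})$ sets, even if the envelopes are available. This concerns enclosures, since branch-and-bound may discard some sets before they are resolved. By contrast, the sets of controls with a common code give bounds of width $\epsilon$, and there are only $\exp\exp(O(\sqrt L))$ of them.

## 5 Lower bounds

The *exponential time hypothesis* (ETH) states that, for some $c>0$, no deterministic algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. By the sparsification lemma [10], it excludes algorithms whose running time is subexponential in the total number of variables and clauses. This section shows that an improvement of the constant in Theorem 3 would give such an algorithm.

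### 5.1 A trajectory with many distinguishable intervals

Index the states by the strings of length at most $D$ over $\{0,\dots,m-1\}$, where $m\ge2$, and consider

$$x_\emptyset=1,\qquad\dot x_{wi}=\lambda_i(t)\,x_w,\qquad x_{wi}(0)=0. \tag{6}$$

In *mode* $i$, the vector $\lambda$ is the unit vector $\mathbf e_i$. After modes $i_1,\dots,i_l$ have been applied for durations $\tau_1,\dots,\tau_l$, the state $x_w$ is the coefficient of the monomial indexed by $w$ in

$$\exp(\tau_1Z_{i_1})\cdots\exp(\tau_lZ_{i_l}), \tag{7}$$

where the $Z_i$ are noncommuting variables. Formula (7) also makes sense for negative durations.

A *run* of a string is a maximal block of equal letters. For a fixed integer $b\ge6$, choose a set $\mathcal A$ of strings of length $b$ that begin with $0$, end with $1$, and have a common number $l$ of runs. By the pigeonhole principle, one may take

$$M\equiv|\mathcal A|\ge m^{b-2}/b. \tag{8}$$

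**Lemma 8** *Let $k\ge1$, $D=kb$ and $\Delta=M^{-k}/(6D)$. In time polynomial in $m^D$, one can compute the following rational data:*

1. *a schedule of modes on $[0,1]$;*
2. *at least $M^k/(k+1)$ nonoverlapping intervals $I_j$ of length at least $\Delta$, on which the mode is $0$;*
3. *a number $a\in(0,1)$ and linear forms $\psi_j$ of Euclidean norm at most one, such that $\psi_j(x(t))$ equals $a$ on $I_j$ and $0$ on every other $I_i$.*

*As $k\to\infty$ with $b$ fixed, $\ln(1/a)=(b/2+o(1))k^2\ln M$, uniformly in $m$.*

*Proof* Set $\ell_j=M^{-j}/(6D)$ and $N=M^k$. To each $\alpha=(\alpha_1,\dots,\alpha_k)\in\mathcal A^k$, associate the schedule that applies the letters of $\alpha_1,\dots,\alpha_k$ in order, each letter of $\alpha_j$ for time $\ell_j$. This schedule has exactly $kl$ runs. Its $i$th run has a letter $c_i$ and a duration $n_i\ell_{\lceil i/l\rceil}$, where $n_i\ge1$ and $\sum_in_i=D$. Let $X_\alpha$ be the resulting state.

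First we construct linear forms that distinguish the states $X_\alpha$. Expand the polynomial

$$\prod_{i=1}^{kl}\ \prod_{j=0}^{n_i-1}\big(\tau_i-j\,\ell_{\lceil i/l\rceil}\big) \tag{9}$$

and replace each monomial $\prod_i\tau_i^{e_i}$ by $\big(\prod_ie_i!\big)x_w$, where $w=c_1^{e_1}\cdots c_{kl}^{e_{kl}}$. Call the resulting form $\chi_\alpha$. Its norm is at most $\prod_i(n_i!)^2\le b^{2D}$. Every $e_i$ is positive, so every string in $\chi_\alpha$ has exactly $kl$ runs and ends with $1$.

By (7), $\chi_\alpha(X_{\alpha'})$ vanishes unless $\alpha'$ has the same run letters as $\alpha$. In that case, it equals (9) evaluated at the run durations of $\alpha'$. This is zero unless $n_i'\ge n_i$ for all $i$, which forces $\alpha'=\alpha$. Hence the matrix $(\chi_\alpha(X_{\alpha'}))$ is diagonal, and its diagonal entries are at least

$$a_0=\prod_{j=1}^k\ell_j^b=M^{-bk(k+1)/2}(6D)^{-D}.$$

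Next we join these states into one trajectory. Traverse the $M$-ary tree with leaf set $\mathcal A^k$ in depth-first order, using a real parameter $s$.

- On descending an edge at level $j$, apply each of its letters for time $(s+1)\ell_j$.
- On ascending that edge, apply its letters in reverse order, each for time $(s-1)\ell_j$.
- At each leaf, wait in mode $0$ for time $s\ell_k$.

Let $\xi_\alpha(s)$ be the vector of those states whose strings end with $1$, taken at leaf $\alpha$. It is constant during the wait, and its entries are polynomials in $s$ of degree at most $D$.

For $s=0$, each ascent cancels the corresponding descent in (7), so the state at leaf $\alpha$ is $X_\alpha$. Therefore $W(s)=\det(\chi_\alpha(\xi_{\alpha'}(s)))$ is a polynomial of degree at most $\bar N=ND$ with $|W(0)|\ge a_0^N$. For the nodes $1+i/\bar N$, $i=0,\dots,\bar N$, the $i$th Lagrange polynomial has modulus at most $\binom{2\bar N}{\bar N}\binom{\bar N}i$ at zero. These bounds sum to at most $8^{\bar N}$. Hence one of the nodes satisfies $|W(s)|\ge8^{-ND}a_0^N$. Fix such a node $s\in[1,2]$.

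All durations are now nonnegative, and each wait lasts at least $\Delta$. The total duration is $s/3+s/(6D)\le1$, and the remaining time is spent in mode $0$. The states with strings of length $j$ are nonnegative and sum to $t^j/j!$, so $\|\xi_\alpha(s)\|_2<2$. By the Cauchy–Binet and Hadamard inequalities, the vectors $\xi_\alpha(s)$ span a parallelepiped of $N$-dimensional volume at least $a_1^N$, where $a_1=(8b^2)^{-D}a_0$.

Finally we select a well-conditioned subfamily by a volume argument of the kind used in [6]. Let $a$ be the largest power of two not exceeding $(a_1/2)^{1+1/k}$. As long as some remaining vector is at distance less than $a$ from the span of the others, delete it. If $N'$ vectors remain, then

$$a_1^N\le a^{N-N'}2^N,$$

which implies $N'\ge N/(k+1)$. The dual basis of the remaining vectors, taken in their span, has norms at most $1/a$. Multiplying it by $a$ gives the forms $\psi_j$, and the corresponding waits give the intervals $I_j$.

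The estimate for $a$ follows from the formulas for $a_0$ and $a_1$. Every step consists of rational arithmetic and linear algebra on data of size polynomial in $m^D$. □

### 5.2 Binary choices with a quadratic objective

The forms $\psi_j$ have amplitude $a$. Enforcing binary values with a quartic penalty would require accuracy about $a^4$, whereas the matching lower bound requires $a^2$. The next lemma uses only quadratic terms. The missing nonlinearity is supplied by the bound on the control.

**Lemma 9** *Let $t_1,\dots,t_n\in[0,1]$ have mutual distances at least $\Delta\in(0,1]$, and put $\tau=10^{-7}\Delta^2/n^2$. Let $\mu$ be a measure on $[0,1]$ with density between $0$ and $1/\tau$. For bounded measurable functions $\omega_1,\dots,\omega_n$, set $\zeta_j=\int\omega_j\,d\mu$ and*

$$H=\frac1{\tau^2}\int\Big[12\sum_j(t-t_j)^2\omega_j^2+3\Delta^2\Big(\sum_j\omega_j-1\Big)^2\Big]d\mu+\sum_j(\zeta_j-2\zeta_j^2).$$

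*Then $H\ge\frac13\sum_j\operatorname{dist}(\zeta_j,\{0,1\})^2-10^{-3}$.*

*Proof* Partition $[0,1]$ into sets $T_j$ of points nearest to $t_j$. Define

$$e_j=\omega_j-\mathbf 1_{T_j},\qquad\mu_j=\mu(T_j),\qquad\bar e_j=\int e_j\,d\mu=\zeta_j-\mu_j .$$

Let $G=\Delta^2/(2n\tau^2)$ and $\gamma=1/(G\tau)=2\cdot10^{-7}/n$.

On $T_j$, one has $12(t-t_i)^2\ge3\Delta^2$ for $i\ne j$. Also $e_j=(\sum_i\omega_i-1)-\sum_{i\ne j}\omega_i$ there, so the Cauchy–Schwarz inequality gives

$$\sum_ie_i^2\le(n+1)\Big[\sum_{i\ne j}\omega_i^2+\Big(\sum_i\omega_i-1\Big)^2\Big].$$

With $s=(t-t_j)/\tau$, the integrand of $H$ on $T_j$, including the factor $\tau^{-2}$, is therefore at least

$$12s^2(1+e_j)^2+2G\sum_ie_i^2\ \ge\ \frac{12s^2}{1+12s^2/G}+G\sum_ie_i^2 .$$

The last inequality follows by minimizing $12s^2(1+e_j)^2+Ge_j^2$ over $e_j$.

The fraction is increasing in $|s|$, and $\mu$ has density at most one with respect to $ds$. Its integral over $T_j$ is thus at least its Lebesgue integral over $|s|\le\mu_j/2$. Since $\mu_j\le1/\tau$, this is at least

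$$\frac{\mu_j^3}{1+3\mu_j^2/G}\ge\frac{\mu_j^3}{1+3\gamma\mu_j}.$$

Moreover, $G\int e_j^2\,d\mu\ge\bar e_j^2/\gamma$ by the Cauchy–Schwarz inequality. It follows that $H\ge\sum_jH_j$, where

$$H_j=\frac{\mu_j^3}{1+3\gamma\mu_j}+\mu_j-2\mu_j^2+\Big[(1-4\mu_j)\bar e_j-2\bar e_j^2+\bar e_j^2/\gamma\Big].$$

By Young's inequality, the bracket is at least $\bar e_j^2-\gamma(8\mu_j^2+1)$.

If $\mu_j\le4$, the fraction is at least $\mu_j^3-768\gamma$, so $H_j\ge\mu_j(\mu_j-1)^2+\bar e_j^2-900\gamma$. If $\mu_j>4$, the fraction is at least $(3+8\gamma)\mu_j^2$, so $H_j\ge\mu_j^2+\bar e_j^2-\gamma$. In both cases,

$$H_j\ge\tfrac12\operatorname{dist}(\mu_j,\{0,1\})^2+\bar e_j^2-900\gamma\ge\tfrac13\operatorname{dist}(\zeta_j,\{0,1\})^2-900\gamma .$$

Summing over $j$ completes the proof. □

### 5.3 Optimality of the exponents

**Theorem 4** *Assume ETH. There is an absolute constant $B_0$ such that the following holds for every $d\ge1$, every $B\ge B_0$, either class, $p\in\{1,2\}$ and $\iota\in(0,1)$. No deterministic algorithm computes the number $J^L$ of an $\epsilon$-solution for all explicit problems in the class in time*

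$$S^{O(1)}\exp\exp\big((1-\iota)E/\sqrt p\,\big),$$

*where $S$ is the input length. This remains true if $f$ is linear in $x$, $g$ has degree at most four in $x$, and $\phi$ is piecewise linear ($p=1$) or quadratic ($p=2$).*

*Proof* Given a 3-SAT formula, require for each clause that the sum of its literals equal one plus the sum of two new binary variables. This gives an integer system $A\zeta=c$ with $n$ unknowns and at most $n$ rows, and each row of $A$ has absolute sum at most five. The system has a binary solution exactly when the formula is satisfiable. Under ETH, this cannot be decided in time $2^{o(n)}$. If there is no binary solution, rounding shows that

$$\|A\zeta-c\|_\infty+5\max_j\operatorname{dist}(\zeta_j,\{0,1\})\ge1\quad\text{for all }\zeta\in\mathbb R^n. \tag{10}$$

In the rest of the proof, asymptotic notation refers to $n\to\infty$.

*Modes.* We choose polynomials $\lambda_0(u),\dots,\lambda_{m-1}(u)$ and $\pi(u)$ such that $0\le\pi\le1$ on $U$ and

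$$(\mathbf e_0,0),\dots,(\mathbf e_{m-1},0),\ (\mathbf e_0,1)\ \in\ \operatorname{conv}\{(\lambda(u),\pi(u)):u\in U\}. \tag{11}$$

In the affine class, take $m=d+1$, $\lambda_0=1-\sum_iu_i$, $\lambda_i=u_i$ and $\pi=1-u_1^2$. The value $u=0$ gives $(\mathbf e_0,1)$. Every point of $U$ is a convex combination of points with $u_1=\pm1$, which gives the other pairs in (11).

In the general class, let $\nu=\lceil\ln n/\ln\ln n\rceil$, $m=\nu^d$ and $\Gamma=\{-i/\nu:0\le i<\nu\}$. Consider the tensor Lagrange polynomials of the grid $(\Gamma\cup\{1\})^d$. Let $\lambda_0,\dots,\lambda_{m-1}$ be those belonging to the points of $\Gamma^d$, with the polynomial of $(1,\dots,1)$ added to $\lambda_0$. Let $\pi=\prod_{s\in\Gamma}(u_1-s)^2/(1-s)^2$. Then all pairs in (11) are attained at grid points.

Choose a rational $\sigma\in(0,1]$ such that $\sigma(|\pi|+\sum_i|\lambda_i|)\le1$ on $U_1$. One may take $\sigma$ constant in the affine class, and $\sigma=e^{-O(\nu)}$ in the general class.

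*Dynamics.* By (8), a constant $b$ depending only on $\iota$ can be chosen so that $\ln M\ge(1-\iota)b\ln m$. Let $k$ be least with $M^k/(k+1)\ge n$. Apply Lemma 8, retain $n$ of its intervals, and let $t_j$ be their midpoints.

Use the system (6) with $\sigma\lambda_i(u)$ in place of $\lambda_i(t)$, and append the clock $\dot t=x_\emptyset$. The factor $\sigma$ multiplies $x_w$ by $\sigma^{|w|}$. Accordingly, multiply the coefficient of $x_w$ in $\psi_j$ by $\sigma^{D-|w|}$, and replace $a$ by $\sigma^Da$. Property 3 of Lemma 8 is preserved.

Take $\tau$ from Lemma 9, and put $\kappa=\sigma/n^2$ and $h=\kappa a\tau$. Define the integrals by

$$\dot z_j=\kappa\,\pi(u)\,\psi_j(x),\qquad j=1,\dots,n,$$

$$\dot z_0=\kappa\,\pi(u)\Big[12\sum_j(t-t_j)^2\psi_j(x)^2+3\Delta^2\Big(\sum_j\psi_j(x)-a\Big)^2\Big].$$

With $\bar z=(z_1,\dots,z_n)$, define the objectives for $p=1$ and $p=2$ by

$$\phi_1=\|A\bar z-hc\|_\infty+5\max_{j\ge1}\min(|z_j|,|z_j-h|),$$

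$$\phi_2=\kappa z_0+\tau\sum_{j\ge1}(hz_j-2z_j^2)+\tau\|A\bar z-hc\|_2^2 .$$

Appending a letter to every string defines a linear map of Euclidean norm at most one. By the choice of $\sigma$, the set $K$ and the function $f$ on $K_1\times U_1$ are therefore bounded by absolute constants. The same holds for $g$ by the choice of $\kappa$. The function $\phi_1$ is Lipschitz with constant ten. Since $\|A\|_2^2\le25n$, $\|c\|_2^2\le4n$ and $\tau\le n^{-2}$, the first two derivatives of $\phi_2$ are bounded by absolute constants on a ball containing $R(1)_1$. Thus Assumptions 1 and 2 hold for $B\ge B_0$. Since $m^D=n^{O(1)}$, the problem is constructed in polynomial time.

*Satisfiable formulas.* Let $\zeta$ be a binary solution. Follow the schedule of Lemma 8, with $\pi=1$ on the intervals $|t-t_j|\le\tau/2$ for which $\zeta_j=1$, and $\pi=0$ elsewhere. The right-hand sides are affine in $(\lambda,\pi)$. By (11) and the estimate used in (3), rapid switching approximates the resulting terminal state arbitrarily well by admissible controls. At this state,

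$$\bar z=h\zeta,\qquad\kappa z_0=\tau h^2\sum_j\zeta_j,$$

so $\phi_1=\phi_2=0$. Hence $\inf J\le0$.

*Unsatisfiable formulas.* Take any control and put $\zeta=\bar z/h$. By (10), $\phi_1\ge h$. For $\phi_2$, apply Lemma 9 with $\omega_j=\psi_j(x(\cdot))/a$ and $d\mu=\pi(u)\,dt/\tau$. This gives

$$\frac{\phi_2}{\tau h^2}=H+\|A\zeta-c\|_2^2\ge\frac13\sum_j\operatorname{dist}(\zeta_j,\{0,1\})^2+\|A\zeta-c\|_2^2-10^{-3}\ge\frac1{76}-10^{-3}>\frac1{100},$$

where (10) and the Cauchy–Schwarz inequality were used. The control is not assumed to follow the schedule in this argument.

Consequently, the formula is satisfiable exactly when $J^L\le0$, provided that $\epsilon=h/3$ for $p=1$ and $\epsilon=\tau h^2/300$ for $p=2$.

*Accuracy.* In both classes, $k\to\infty$ and $\ln n=(1+o(1))k\ln M$. Also $\ln(1/\tau)=O(k\ln M)$. The quantity $(D+1)\ln(1/\sigma)$ is $O(k)$ in the affine class. In the general class it is $O(k^2)$, because $\nu=O(k)$, and there $M\to\infty$. All of these terms are $o(k^2\ln M)$, so Lemma 8 gives

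$$L=(pb/2+o(1))\,k^2\ln M. \tag{12}$$

In the general class, it follows that $d\ln L=(2+o(1))\ln m$. Thus $E^2=(2+o(1))L\ln m$ in both classes, and

$$\frac{E^2}p=(1+o(1))\frac{b\ln m}{\ln M}(\ln n)^2\le\frac{1+o(1)}{1-\iota}(\ln n)^2 .$$

An algorithm as in the statement would decide the binary system in time $\exp\big(n^{\sqrt{1-\iota}+o(1)}\big)=2^{o(n)}$, contradicting ETH. □

*Remark 2* The quadratic dependence of the integrands on $u$ is used to obtain the exact constant for every $d\ge1$. For $d\ge2$, one may instead take $\pi=(1+u_d)/2$, form $m=d$ modes from the other controls, and regard $z$ as part of the state. The same proof then applies to control-affine systems with a terminal cost alone, with $\ln d$ in place of $\ln(d+1)$.

## 6 Conclusion

The dependence on the tolerance of the cost of global optimal control has been determined for analytic systems with a fixed number of bounded controls, fixed bounds on the data and arbitrarily many states. The algorithms are unconditional, return a valid lower bound over all measurable controls, and access the system only through simulations (Theorem 3). Under ETH, the leading constant of the inner exponent is optimal in each of the four cases considered (Theorem 4).

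These results are asymptotic. The lower-order terms depend on $d$ and $B$, and no practical efficiency is claimed for the algorithms as stated. Pointwise path constraints and nonsmooth right-hand sides are not covered. For control-affine problems with a terminal cost alone, the gap between $\ln d$ and $\ln(d+1)$ remains open. The example in Sect. 4.3 suggests that relaxation methods may benefit from branching on iterated integrals of the controls in addition to their values or linear moments.

## References

1. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
2. Chen, K.-T.: Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. Ann. Math. **65**, 163–178 (1957)
3. Ferrucci, E., Perrée, O., Lyons, T.: Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281 (2026)
4. Fliess, M.: Fonctionnelles causales non linéaires et indéterminées non commutatives. Bull. Soc. Math. France **109**, 3–40 (1981)
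5. Grüne, L., Kloeden, P.E.: Higher order numerical schemes for affinely controlled nonlinear systems. Numer. Math. **89**, 669–690 (2001)
6. Gu, M., Eisenstat, S.C.: Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. **17**, 848–869 (1996)
7. Houska, B., Chachuat, B.: Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control. J. Optim. Theory Appl. **162**, 208–248 (2014)
8. Houska, B., Chachuat, B.: Global optimization in Hilbert space. Math. Program. **173**, 221–249 (2019)
9. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM **22**, 463–468 (1975)
10. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
11. Litterer, C., Lyons, T.: High order recombination and an application to cubature on Wiener space. Ann. Appl. Probab. **22**, 1301–1327 (2012)
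12. McEneaney, W.M.: Max-Plus Methods for Nonlinear Control and Estimation. Birkhäuser, Boston (2006)
13. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. **133**, 1–23 (2012)
14. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**, 569–606 (2011)
15. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. **4**, 240–243 (1963)
16. Trefethen, L.N.: Approximation Theory and Approximation Practice. SIAM, Philadelphia (2013)
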